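\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bom}{\boldsymbol{\omega}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Exact Cost of Removing Edge States\\ from Edge-aware Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gated-GIN keeps a recurrent state on every edge. With $K$ layers of width $d$, these states can be removed if each message reads $(K-1)d$ numbers from the history of its sender. We prove that this number is exactly optimal for all $K\ge2$ and $d\ge1$. A network without edge states whose messages couple one number fewer to the receiver makes an error that grows linearly with the size of the graph. This holds for every depth, hidden dimension and number of heads, with real arithmetic, unique identifiers and the standard activation functions. The example needs no edge attributes and stores a single scalar on each edge.
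\end{abstract}

\section{Introduction}

Most Graph Neural Networks (GNNs) keep hidden states on the nodes only. Errica, Bacciu and Micheli \cite{errica} introduced Gated-GIN, in which each edge also has a state, updated from its previous value and from the two endpoints. They argue that this model is strictly more general than the Graph Isomorphism Network (GIN) \cite{gin} and the Gated Graph Neural Network (GG-NN) \cite{ggnn}, because it handles arbitrary edge attributes. That argument does not say what the recurrence on the edges adds. In particular, it leaves open whether a deeper network without edge states could do the same work.

We determine the gap exactly. The relevant resource is the \emph{key width}: the number of real values of the sender that one message may combine nonlinearly with the state of the receiver. We compare fixed architectures on graphs of all sizes. Every $K$-layer Gated-GIN of width $d$ can be simulated without edge states at key width $(K-1)d$ (Theorem~\ref{th:upper}). Our main result is an explicit Gated-GIN, with shared integer weights, that no network of smaller key width approximates within any bounded error (Theorem~\ref{th:lower}). Thus extra layers, heads and hidden units cannot make up for one missing coordinate. We then show that exact simulation already fails on graphs of polynomial size. Finally, we show that our regularity assumption on the simulating network cannot be dropped.

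\section{Related Works}

The closest work is by Rohatgi et al.\ \cite{rohatgi}. They give tasks that an edge protocol solves with constant depth and memory, while a node protocol with $T$ rounds and $b$ bits needs $Tb=\Omega(\sqrt n)$ on a sparse $n$-node graph and $Tb=\Omega(n)$ on the complete graph. Their edges read all adjacent edges, and so bypass the bottleneck at a node. The edges of Gated-GIN cannot do this. Moreover, their bounds, like those of Loukas \cite{loukas}, count bits and constrain the product of depth and width. Ours constrains the width alone, holds over the reals, and has no slack.

Grohe and Rosenbluth \cite{grohe} show that, for fixed sum-aggregation networks, messages that depend on both endpoints are stronger than messages that depend on the sender alone. In our terms this concerns the first step of the hierarchy, from key width zero to positive key width. Amsel, Yehudai and Bruna \cite{amsel} prove that one attention layer needs very many low-rank heads to approximate a full-rank head, and leave deep networks open. For merely distinguishing graphs with discrete features, one-dimensional states already reach the Weisfeiler-Lehman limit \cite{bravo}. To our knowledge, no earlier bound on the cost of removing edge states holds at every depth.

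Several of our ingredients are classical. The upper bound is the simulation by histories of Hella et al.\ \cite{hella}; see also \cite{rohatgi}. Counting Taylor coefficients to rule out superpositions goes back to Hilbert's thirteenth problem. The sums that arise here are the linear superpositions studied by Vitushkin and Henkin \cite{vh}. Lemma~\ref{lem:small} is a standard device of tame geometry, and Lemma~\ref{lem:sample} is the double sampling argument of Vapnik and Chervonenkis \cite{vc}. Our contributions are the example and the exchange argument, which turns an obstruction for one superposition into a linear error for a whole adaptive network.

\section{Model}

We fix the notation, recall Gated-GIN, define the networks that try to simulate it, and give the example.

\paragraph{Notation}
A node $v$ of a graph $g$ has a feature vector $x_v$ and a set $\mathcal N(v)$ of incoming neighbors. An edge may have an attribute $a_{uv}$. Undirected edges are present in both directions. We write $\odot$ for the coordinatewise product, $[\cdot,\cdot]$ for concatenation, and $\sigma(t)=1/(1+e^{-t})$. Absolute values of vectors are coordinatewise. Throughout,
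\[
K\ge2,\qquad d\ge1,\qquad D=(K-1)d,\qquad Q=(0,1)^D .
\]
The \emph{$r$-jet} of a function on $Q$ at a point is the vector of its $\binom{r+D}{D}$ partial derivatives of orders $0,\dots,r$. Lebesgue measure is denoted by $\vol$.

Fix an o-minimal expansion of the real field that defines $\exp$. A set or map is \emph{tame} if it is definable in this structure with real parameters. The structure can be chosen so that all finite compositions of arithmetic operations, comparisons, $\exp$, $\log$ and $\operatorname{erf}$ are tame \cite{wilkie,speissegger}. This covers multilayer perceptrons (MLPs) with ReLU, sigmoid, $\tanh$ or GELU units, as well as gates, softmax and layer normalization. Partial operations are extended by $0$, and tame maps need not be continuous. A \emph{tame family} is indexed by a Euclidean space and is jointly tame in the index and the argument. We use the following facts \cite{vdd,vddm}.
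\begin{enumerate}
\item[(T1)] Tameness is preserved by first-order definitions, and so by composition, projection, suprema and differentiation.
\item[(T2)] For each $r\ge1$, a tame map on an open cube is $C^r$, with differential of locally constant rank, outside a closed null set.
\item[(T3)] In a tame family of subsets of $\R$, the number of connected components is bounded.
\item[(T4)] A tame family of sets has finite VC dimension.
\item[(T5)] A tame subset of $\R^n$ is null exactly when its dimension is less than $n$. Dimension is additive under products. The union of a $q$-parameter tame family of sets of dimension at most $j$ has dimension at most $q+j$.
\end{enumerate}

\subsection{Definition}

A Gated-GIN \cite{errica} of width $d$ starts from $h_v^0=\phi_V^0(x_v)$ and $h_{uv}^0=\phi_E^0(a_{uv})$ in $\R^d$. It applies the two convolutions below for $k=1,\dots,K$ and outputs $h_v^K$. All maps $\phi$ are MLPs with tame activations.

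\paragraph{Node convolution}
With $\mu_v^k=\sum_{u\in\mathcal N(v)}h_u^{k-1}\odot h_{uv}^{k-1}$,
\[
h_v^k=(1-z_v^k)\odot h_v^{k-1}+z_v^k\odot\phi_V^k\big((1+\epsilon^k)h_v^{k-1}\odot r_v^k+\mu_v^k\big).
\]
The gates $z_v^k,r_v^k$ are sigmoids of affine functions of $[(1+\epsilon^k)h_v^{k-1},\mu_v^k]$.

\paragraph{Edge convolution}
The edge states follow
\[
h_{uv}^k=(1-z_{uv}^k)\odot h_{uv}^{k-1}+z_{uv}^k\odot\phi_E^k\big([h_{uv}^{k-1}\odot r_{uv}^k,h_u^{k-1},h_v^{k-1}]\big).
\]
The gates $z_{uv}^k,r_{uv}^k$ are sigmoids of affine functions of $[h_{uv}^{k-1},h_u^{k-1},h_v^{k-1}]$.

\paragraph{Node-state networks}
A node-state network has finitely many layers, and node states $s_v^t$ of any finite dimension. Besides the features, it receives \emph{labels} $\theta_v$ and $\theta_{uv}$ of a fixed finite dimension. Edge attributes are part of the labels. Labels may depend on the graph in any way, but not on the node features. They can hold identifiers, port numbers, positional encodings, or weights chosen anew for each graph.

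The initial state is $s_v^0=[x_v,\theta_v]$. Layer $t+1$ evaluates finitely many scalar \emph{heads} at each node $v$, each with its own maps $w,p,M$. There are three kinds.
\begin{itemize}
\item A \emph{sum head} returns
\[
\sum_{u\in\mathcal N(v)}w(s_u^t)\,M\big(p(s_u^t),s_v^t,\theta_{uv}\big).
\]
We call $w(s_u^t)\in\R$ the \emph{value} and the vector $p(s_u^t)$ the \emph{key}.
\item An \emph{order head} returns the $\rho$-th largest of the numbers $M(s_u^t,s_v^t,\theta_{uv})$, $u\in\mathcal N(v)$, or $0$ if there are none. Here $\rho$ depends only on the degree. Maxima and medians are examples.
\item A \emph{global head} returns the sum, or the $\rho$-th largest, of $w(s_u^t)$ over all nodes $u$. Here $\rho$ depends only on the number of nodes.
\end{itemize}
The state $s_v^{t+1}$ is a function of $s_v^t$ and these results. The output is a function of the last state. The network is tame if all its maps are. Its \emph{key width} is the largest dimension of a key.

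GIN and GG-NN have key width $0$ on undirected graphs, whatever their hidden dimension. Softmax attention over neighbors is a quotient of sum heads. Hence GAT \cite{gat} has key width at most $1$, and dot-product attention over neighbors has key width at most its head dimension. A message passing network \cite{gilmer} with hidden dimension $B$ has key width at most $B$, however large its MLPs are.

\subsection{The example}

Define $f_0=1$ and
\[
f_i(z_1,\dots,z_i)=\sigma\big(z_i+f_{i-1}(z_1,\dots,z_{i-1})\big).
\]
For $z\in\R^d$ let $\Psi(\beta,z)=\sigma(z_d+\sigma(\cdots+\sigma(z_1+\beta)\cdots))$. The network $\G_d$ has edge states $h_{uv}^k=\beta_{uv}^k\mathbf 1$ with scalar $\beta^k_{uv}$. It starts from $h_v^0=x_v\in\R^d$ and $\beta_{uv}^0=1$, and iterates
\begin{equation}\label{eq:example}
h_v^k=h_v^{k-1}+\frac12\sum_{u\in\mathcal N(v)}\beta_{uv}^{k-1}h_u^{k-1},
\qquad
\beta_{uv}^k=\Psi\big(\beta_{uv}^{k-1},|h_u^{k-1}|+|h_v^{k-1}|\big).
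\end{equation}

This is a Gated-GIN with shared weights. Set all gate weights and biases to zero, so that every gate equals $1/2$. Take $\epsilon=1$, let $\phi_V^0$ and $\phi_V$ be the identity, let $\phi_E^0=\mathbf 1$, and put
\[
\phi_E([\eta,h,h'])=2\big(\Psi(2\eta_1,|h|+|h'|)-\eta_1\big)\mathbf 1 .
\]
The last map is an MLP with ReLU and sigmoid units and integer weights. Substitution gives \eqref{eq:example}. Unrolling the edge recurrence yields
\begin{equation}\label{eq:unrolled}
\beta_{uv}^k=\beta_{vu}^k=f_{kd}\big(|h_u^0|+|h_v^0|,\dots,|h_u^{k-1}|+|h_v^{k-1}|\big)\in(0,1].
\end{equation}

\section{Theoretical Analysis}

We begin with the simulation whose optimality we want to prove.

\begin{theorem}\label{th:upper}
Every $K$-layer Gated-GIN of width $d$ is computed exactly, on all graphs, by a tame $K$-layer node-state network of key width at most $(K-1)d$.
\end{theorem}
\begin{proof}
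Let each node keep its history $h_v^0,\dots,h_v^k$. By induction, $h_{uv}^k$ is a tame function of $a_{uv}$ and of the states of $u$ and $v$ at layers $0,\dots,k-1$. So coordinate $j$ of $\mu_v^{k+1}$ is a sum head with value $h_{u,j}^k$ and key $[h_u^0,\dots,h_u^{k-1}]$. Since $k\le K-1$, the key has dimension at most $(K-1)d$. The node then computes $h_v^{k+1}$ and appends it.
\end{proof}

The lower bound has three steps. First, we show that the last messages of $\G_d$ span all jets in $D$ variables. Second, we show that many inputs can be changed at once so that the sum of these messages moves, while a given collection of sums with shorter keys stays exactly fixed. Third, we express the whole run of a node-state network through such sums.

\subsection{On the functions computed by an edge}

\begin{lemma}\label{lem:pde}
Let $i\ge1$ and let $\psi:\R\to\R$ be analytic and non-constant. If a polynomial $\pi$ satisfies $\pi(\partial_1,\dots,\partial_i)(\psi\circ f_i)=0$ on $\R^i$, then $\pi=0$.
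\end{lemma}
\begin{proof}
The function $t\mapsto\psi(t/(1+t))$ is analytic for $t>-1$. It is bounded and non-constant for $t>0$, so it is not a polynomial. Hence infinitely many of its Taylor coefficients $c_n$ at $0$ are nonzero.

Write $z'=(z_1,\dots,z_{i-1})$ and substitute $t=e^{z_i}$. Then $\partial_i=t\partial_t$, and $\psi\circ f_i$ extends analytically across $t=0$. Its coefficient of $t^n$ is $c_ne^{nf_{i-1}(z')}$. Comparing coefficients gives
\[
\pi(\partial_1,\dots,\partial_{i-1},n)\,e^{nf_{i-1}}=0
\]
for infinitely many $n\ge1$. For each such $n$ the polynomial $\pi(\cdot,n)$ is zero. This is immediate if $i=1$, and otherwise follows by induction, applied to $\psi(s)=e^{ns}$. Therefore $\pi=0$.
\end{proof}

Split $x\in Q$ into blocks $x^{(0)},\dots,x^{(K-2)}\in(0,1)^d$. Let $\Pi(x)$ be the undirected path on nodes $0,\dots,K-2$ with these features. Node $0$ is its \emph{root}. Let $\xi^k(x)$ be the state of the root at layer $k$ when $\G_d$ runs on $\Pi(x)$ alone.

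By \eqref{eq:example}, all node states of this run at layer $k$ lie in $(0,2^k)^d$. So the absolute values have no effect, and $\xi^k$ is tame and analytic on $Q$. On $\Pi(-x)$, the node states are negated and the edge states are unchanged. Put
\[
\Xi_k(x)=[\xi^0(x),\dots,\xi^{k-1}(x)],\qquad
b^k(x,y)=f_{kd}\big(\Xi_k(x)+\Xi_k(y)\big).
\]

\begin{lemma}\label{lem:jets}
Let $r\ge1$ and $N=\binom{r+D}{D}$. There are $y_1,\dots,y_N\in Q$ such that the functions
\[
F_j(x)=\xi_1^{K-1}(x)\,b^{K-1}(x,y_j),\qquad j=1,\dots,N,
\]
have linearly independent $r$-jets at almost every $x\in Q$.
\end{lemma}
\begin{proof}
We first show that $\Xi=\Xi_{K-1}:Q\to\R^D$ is a local diffeomorphism. By induction, the state $h_i^k$ of node $i$ and the states $\beta^k$ of its edges depend only on blocks of index at most $i+k$. The block $x^{(i+k+1)}$ therefore enters $h_i^{k+1}$ only through the factor $h_{i+1}^k$ of the term $\frac12\beta_{i+1,i}^kh_{i+1}^k$. A second induction shows that $\partial h_i^k/\partial x^{(i+k)}$ is a positive multiple of the identity whenever $i+k\le K-2$. So the Jacobian of $\Xi$ is block triangular and invertible.

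Fix $x_*\in Q$. Suppose that the $r$-jets at $\Xi(x_*)$ of the functions $z\mapsto f_D(z+\Xi(y))$, $y\in Q$, do not span $\R^N$. Then $\pi(\partial)f_D$ vanishes on $\Xi(x_*)+\Xi(Q)$ for some nonzero polynomial $\pi$. This set is open, so $\pi(\partial)f_D=0$ everywhere by analyticity. This contradicts Lemma~\ref{lem:pde}.

Choose $y_1,\dots,y_N$ whose jets form a basis. Composition with $\Xi$ and multiplication by the positive function $\xi_1^{K-1}$ act invertibly on jets. So the determinant of the jets of $F_1,\dots,F_N$ is nonzero at $x_*$. It is analytic on $Q$, hence nonzero almost everywhere.
\end{proof}

\subsection{On exchanging inputs}

We need two general facts about tame families.

\begin{lemma}\label{lem:small}
For a tame family of functions $\varphi_\omega:(0,1)^n\to\R$ there is a constant $C$ such that, for all $\omega$, $i$ and $\delta\ge0$,
\[
\vol\{x: |\varphi_\omega(x)|\le\delta,\ \partial_i\varphi_\omega(x)\text{ exists},\ |\partial_i\varphi_\omega(x)|>\sqrt\delta\}\le C\sqrt\delta .
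\]
\end{lemma}
\begin{proof}
Split the set according to the sign of the derivative. By (T3), each line in direction $i$ meets each part in a bounded number of points and intervals. The function varies by at most $2\delta$ on such an interval, so by the mean value theorem its length is at most $2\sqrt\delta$. Fubini's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $A(\tau,\theta)\subseteq(0,1)^n$ be a tame family of sets of volume at least $1/2$. There is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$ and all $\theta_1,\dots,\theta_\ell$. If $x_1,\dots,x_\ell$ are independent and uniform, then with probability at least $3/4$ every $\tau$ has at least $\ell/8$ indices $i$ with $x_i\in A(\tau,\theta_i)$.
\end{lemma}
\begin{proof}
Call such an index a hit, and draw a second independent sample. For a fixed $\tau$ and $\ell\ge32$, the second sample has at least $3\ell/8$ hits with probability at least $1/2$, by Chebyshev's inequality. So the failure probability is at most twice the probability that some $\tau$ has at least $\ell/4$ more hits in the second sample than in the first.

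Swapping the $i$-th points of the two samples at random, independently for each $i$, preserves their distribution. The sets $\{(x,\theta):x\in A(\tau,\theta)\}$ have finite VC dimension $V$ by (T4). By Sauer's lemma they cut at most $(2\ell+1)^V$ patterns on $2\ell$ fixed points. For each pattern, Hoeffding's inequality bounds the probability of the excess, over the swaps, by $e^{-\ell/32}$. The failure probability is thus at most $2(2\ell+1)^Ve^{-\ell/32}$, which tends to $0$.
\end{proof}

We say that a tame family $\Phi_\omega:Q\to\R^P$ \emph{uses $H$ short keys} if the following holds for every $\omega$. There are tame maps $w_l:Q\to\R$ and $p_l:Q\to\R^{D-1}$, $l=1,\dots,H$, such that each coordinate of $\Phi_\omega$ either takes values in $\{0,1\}$ or has the form $w_l\cdot(\gamma\circ p_l)$. The index $l$ and the tame function $\gamma$ may depend on the coordinate. The number $P$ of coordinates is not restricted.

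Given $H$, set $r=(H+1)D$, so that
\begin{equation}\label{eq:N}
N=\binom{r+D}{D}=(H+2)\binom{r+D-1}{D-1}.
\end{equation}
Let $F=(F_1,\dots,F_N)$ be given by Lemma~\ref{lem:jets}. It depends only on $K$, $d$ and $H$. For the rest of this subsection, $\Phi$ is any tame family that uses $H$ short keys.

For $\Lambda\in\R^{N\times P}$ and $\delta\ge0$, let $Z(\omega,\Lambda,\delta)$ be the set of $x\in Q$ where $\Phi_\omega$ is differentiable and all first partial derivatives of $F-\Lambda\Phi_\omega$ have absolute value at most $\delta$.

\begin{lemma}\label{lem:Z}
As $\delta\to0$, we have $\sup_{\omega,\Lambda}\vol Z(\omega,\Lambda,\delta)\to0$.
\end{lemma}
\begin{proof}
For a vector-valued map $G$, let $J_G(x)$ be the matrix whose rows list the derivatives of orders $1,\dots,r$ of the coordinates of $G$. It has $N-1$ columns. By Lemma~\ref{lem:jets}, the least singular value $\lambda(x)$ of $J_F(x)$ is positive almost everywhere.

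Fix $\omega$ and $\Lambda$. By (T2), near almost every $x$ all the maps $w_l$, $p_l$ and $\gamma\circ p_l$ are $C^r$, each $p_l$ has constant rank, and the $\{0,1\}$-valued coordinates are constant. By the constant rank theorem, there are $C^r$ local coordinates in which $p_l$ does not depend on the last variable. No function $\gamma\circ p_l$ depends on it either. So, for a fixed $l$, the $r$-jets of all coordinates $w_l\cdot(\gamma\circ p_l)$ lie in one space of dimension at most $\binom{r+D-1}{D-1}$. By \eqref{eq:N}, the rank of $J_{\Phi_\omega}(x)$ is at most $N-2$.

Put $R=F-\Lambda\Phi_\omega$ and take a unit vector $\zeta$ in the kernel of $J_{\Phi_\omega}(x)$. Then $\|J_R(x)\zeta\|_2=\|J_F(x)\zeta\|_2\ge\lambda(x)$. Hence, almost everywhere, some entry of $J_R(x)$ has absolute value at least $\lambda(x)/N$.

Now let $\delta\le1$ and $\varepsilon=\delta^{2^{1-r}}$. Each derivative of $R$ forms a tame family in $(\omega,\Lambda)$. Apply Lemma~\ref{lem:small} to the derivatives of order $i$ with the threshold $\delta^{2^{1-i}}$, for $i=1,\dots,r-1$. It follows that on $Z(\omega,\Lambda,\delta)$, outside a set of volume at most $C\varepsilon$, all entries of $J_R$ have absolute value at most $\varepsilon$. The constant $C$ does not depend on $\omega$ or $\Lambda$. Therefore
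\[
\vol Z(\omega,\Lambda,\delta)\le C\varepsilon+\vol\{x:\lambda(x)\le N\varepsilon\},
\]
which tends to $0$.
\end{proof}

For $\bom=(\omega_1,\dots,\omega_n)$ and $X=(x_1,\dots,x_n)\in Q^n$, write
\[
S_{\bom}(X)=\sum_{i=1}^n\Phi_{\omega_i}(x_i),\qquad
\bar F(X)=\sum_{i=1}^nF(x_i),\qquad
Y(\bom,\delta)=\bigcup_\Lambda\prod_{i=1}^nZ(\omega_i,\Lambda,\delta).
\]
Call $X$ \emph{$\delta$-movable} for $\bom$ if some $X'\in Q^n$ has $S_{\bom}(X')=S_{\bom}(X)$ and $\|\bar F(X')-\bar F(X)\|_\infty>\delta$. By (T1), the sets of movable tuples form a tame family.

\begin{lemma}\label{lem:rigid}
For each $n$ there is a constant $C$ such that, for all $\bom$ and $\delta\ge0$, the tuples in $Q^n$ that are neither $\delta$-movable nor in $Y(\bom,\sqrt\delta)$ have volume at most $C\sqrt\delta$.
\end{lemma}
\begin{proof}
Write $S=S_{\bom}$ and define $G:Q^n\to\R^N$ by
\[
G_j(X)=\sup\{\bar F_j(X'):S(X')=S(X)\}.
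\]
This is finite because $F$ is bounded. The maps $G$ form a tame family in $\bom$, and $G$ is constant on the fibers of $S$. If $X$ is not $\delta$-movable, then $\|G(X)-\bar F(X)\|_\infty\le\delta$. By (T2) and Lemma~\ref{lem:small}, after discarding volume at most $C\sqrt\delta$ we may assume three more things. The map $G$ and all maps $\Phi_{\omega_i}$ are $C^1$ near the relevant points, $S$ has constant rank near $X$, and all first partial derivatives of $\bar F-G$ at $X$ have absolute value at most $\sqrt\delta$.

By the constant rank theorem, each vector in the kernel of $\mathrm dS(X)$ is tangent to a curve in the fiber of $S$. So it lies in the kernel of $\mathrm dG(X)$. Consequently $\mathrm dG(X)=\Lambda\,\mathrm dS(X)$ for some matrix $\Lambda$. The block of $\mathrm d(\bar F-G)(X)$ belonging to $x_i$ is then $\mathrm d(F-\Lambda\Phi_{\omega_i})(x_i)$. Thus $x_i\in Z(\omega_i,\Lambda,\sqrt\delta)$ for every $i$, with the same $\Lambda$.
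\end{proof}

Now split the parameter as $\omega=(\tau,\theta)$. In the application $\tau$ will depend on the input, so it matters that the next lemma chooses $X$ before $\tau$.

\begin{lemma}\label{lem:exchange}
There are $c'>0$ and $m_0$ with the following property. For all $m\ge m_0$ and all $\theta_1,\dots,\theta_m$ there is $X\in Q^m$ such that, for every $\tau$, some $X'\in Q^m$ satisfies
\begin{equation}\label{eq:same}
\sum_{i=1}^m\Phi_{\tau,\theta_i}(x_i')=\sum_{i=1}^m\Phi_{\tau,\theta_i}(x_i)
\end{equation}
and $\|\bar F(X')-\bar F(X)\|_\infty\ge c'm$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Z}, choose $\delta_0>0$ such that all sets $Z(\omega,\Lambda,\delta_0)$ have volume at most $1/2$. Apply Lemma~\ref{lem:sample} to their complements, with $\Lambda$ as the common parameter and $\omega_i$ as the individual ones. This gives an $n$ such that $\vol Y(\bom,\delta_0)\le1/4$ for all $\bom$ of length $n$.

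Take $C$ from Lemma~\ref{lem:rigid}, and $\delta>0$ with $\sqrt\delta\le\delta_0$ and $C\sqrt\delta\le1/4$. For every $\bom$, the $\delta$-movable tuples in $Q^n$ then have volume at least $1/2$.

Form $\ell=\lfloor m/n\rfloor$ disjoint groups of $n$ indices, and apply Lemma~\ref{lem:sample} to the sets of $\delta$-movable tuples. For large $m$ there is $X$ such that, for every $\tau$, at least $\ell/8$ groups are $\delta$-movable. Each of these has a replacement that preserves its sum of $\Phi$ and changes some coordinate of $\bar F$ by more than $\delta$. At least $\ell/(16N)$ groups share the coordinate and the sign of the change. Replacing only those groups gives \eqref{eq:same} and a change of at least $\delta\ell/(16N)$.
\end{proof}

\subsection{On the necessity of the whole history}

\begin{theorem}\label{th:lower}
Let $\A$ be a tame node-state network of key width less than $(K-1)d$. There is $c>0$ such that, for all large $m$, some connected undirected graph $g_m$ with $\Theta(m)$ nodes and no edge attributes has the following property. For every choice of labels there are a node $v$ and two assignments of features in $(-1,1)^d$ such that:
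\begin{enumerate}
\item[(a)] the states of $\A$ at $v$ are the same under both assignments, at every layer;
\item[(b)] the output coordinate $h_{v,1}^K$ of $\G_d$ lies in $[0,2^K]$ under the first assignment, and has absolute value at least $cm$ under the second.
\end{enumerate}
In particular, $\A$ neither approximates $h_v^K$ within a bounded error on all graphs, nor decides whether $|h_{v,1}^K|\le2^K$.
\end{theorem}
\begin{proof}
Let $W$ be the \emph{size} of $\A$: the number of its heads and of the state coordinates of one node, summed over all layers, including the initial state. Put $H=W+D$. Take $N$ from \eqref{eq:N}, and $y_1,\dots,y_N$ and $F$ from Lemma~\ref{lem:jets}.

\medskip\noindent\emph{The graph.}
Take $2m$ left paths and $2N$ right paths, each with $K-1$ nodes. Join every left root to every right root. We call the right roots \emph{hubs}. For $X,X'\in Q^m$, the assignment $I(X',X)$ makes
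\begin{itemize}
\item the first $m$ left paths $\Pi(x_1'),\dots,\Pi(x_m')$;
\item the other left paths $\Pi(-x_1),\dots,\Pi(-x_m)$;
\item the right paths $\Pi(y_1),\Pi(-y_1),\dots,\Pi(y_N),\Pi(-y_N)$.
\end{itemize}
We will compare $I(X,X)$ with $I(X',X)$. The first $m$ left paths are called \emph{variable}, and all nodes outside them \emph{fixed}. Let $\theta_i$ collect the labels of the nodes of the $i$-th variable path and of all edges that meet it.

\medskip\noindent\emph{The family $\Phi$.}
The \emph{transcript} $\tau$ of a run of $\A$ lists, for all layers, the states of the hubs, the results of the order heads at the hubs, and the results of the global heads. Its dimension $q\le2NW$ does not depend on $m$.

The only neighbors of a variable path outside itself are the hubs. Given any $\tau\in\R^q$, labels $\theta$ and features $x\in Q$, we can therefore run $\A$ on that path, reading the hub states and the global results from $\tau$. Let $\hat s_u^t(x)$ be the resulting state of node $u$, with $u=0$ the root. It is tame in $(x,\tau,\theta)$ and does not depend on $m$. We give $\Phi_{\tau,\theta}(x)$ the following coordinates, where all hub states $s_v^t$ and recorded results are read from $\tau$.
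\begin{enumerate}
\item[(i)] For each sum head and each hub $v$, the term $w(\hat s_0^t)\,M(p(\hat s_0^t),s_v^t,\theta_{0v})$.
\item[(ii)] For each global sum, the term $\sum_{u=0}^{K-2}w(\hat s_u^t)$.
\item[(iii)] For each order head and each hub $v$, with recorded result $\kappa$, the indicators of $M(\hat s_0^t,s_v^t,\theta_{0v})>\kappa$ and of $M(\hat s_0^t,s_v^t,\theta_{0v})\ge\kappa$. For each global order statistic, the corresponding two indicators for every node of the path.
\item[(iv)] For $0\le k\le K-2$ and $1\le j\le N$, the $d$ coordinates of $\xi^k(x)\,b^k(x,y_j)$.
\end{enumerate}
In (i), one head has the same value and key for all hubs, and the key has dimension at most $D-1$. Each term in (ii) is a value with a constant key. In (iv) there are $D$ values, the coordinates of $\xi^0,\dots,\xi^{K-2}$. Their keys $\Xi_k$ have dimension $kd\le D-1$. After padding keys with zeros, $\Phi$ uses $H$ short keys.

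Choose $X$ by Lemma~\ref{lem:exchange}. Let $\tau$ be the transcript of $\A$ on $I(X,X)$, and take the $X'$ that the lemma gives for this $\tau$.

\medskip\noindent\emph{The two runs of $\A$.}
We claim that at every layer each fixed node has the same state in both runs. We also claim that the $i$-th variable path has the states $\hat s^t(x_i)$ in the first run and $\hat s^t(x_i')$ in the second, both computed from $(\tau,\theta_i)$. This holds for $t=0$. Assume it for $t$.

The fixed nodes contribute equally, in both runs, to all global heads and to all heads at fixed nodes. By \eqref{eq:same} for (i) and (ii), so do the variable paths in total, for the sums at the hubs and the global sums. By (iii), each order statistic at a hub or over the graph has the same number of entries $>\kappa$, and the same number $\ge\kappa$, in both runs. Its $\rho$-th largest entry is therefore again $\kappa$. Fixed nodes other than hubs have only fixed neighbors.

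So all fixed nodes make the same update. The variable paths see the hub states and global results recorded in $\tau$, so they move to $\hat s^{t+1}$. This proves the claim, and with it (a) for every hub.

\medskip\noindent\emph{The two runs of $\G_d$.}
Consider $I(X',X)$. We claim that up to layer $K-1$ every node has the state it would have in its isolated path. Suppose this holds up to layer $k$. By \eqref{eq:unrolled}, the edge between the roots of $\Pi(\pm x)$ and $\Pi(\pm y_j)$ has state $b^k(x,y_j)$, for all choices of signs. So a left root receives from the hubs the total
\[
\sum_{j=1}^Nb^k(x,y_j)\big(\xi^k(y_j)-\xi^k(y_j)\big)=0.
\]
The root of $\Pi(\pm y_j)$ receives from the left roots the total
\begin{equation}\label{eq:cross}
\sum_{i=1}^m\xi^k(x_i')\,b^k(x_i',y_j)-\sum_{i=1}^m\xi^k(x_i)\,b^k(x_i,y_j).
\end{equation}
For $k\le K-2$ this vanishes, by \eqref{eq:same} for (iv). This proves the claim.

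For $k=K-1$, the first coordinate of \eqref{eq:cross} is $\bar F_j(X')-\bar F_j(X)$. At the root $v$ of $\Pi(y_j)$ we obtain
\begin{equation}\label{eq:output}
h_{v,1}^K=\xi_1^K(y_j)+\tfrac12\big(\bar F_j(X')-\bar F_j(X)\big).
\end{equation}
The same computation on $I(X,X)$ gives $h_{v,1}^K=\xi_1^K(y_j)\in[0,2^K]$. For some $j$, the right side of \eqref{eq:output} has absolute value at least $c'm/2-2^K$. This gives (b) with $c=c'/4$ for large $m$.
\end{proof}

The next corollary sharpens the comparison made in \cite{errica}. Here \emph{approximate} means within a bounded error on all graphs with features in $(-1,1)^d$.

\begin{corollary}\label{cor:exact}
The least key width at which tame node-state networks can approximate every $K$-layer Gated-GIN of width $d$ on $d$-dimensional features is exactly $(K-1)d$. Moreover, already on undirected graphs without edge attributes:
\begin{enumerate}
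\item[(a)] no GIN or GG-NN with tame activations, of any size, approximates two layers of $\G_1$;
\item[(b)] a tame message passing network of any depth needs hidden dimension at least $(K-1)d$ to approximate $K$ layers of $\G_d$, while $Kd$ suffices;
\item[(c)] a Gated-GIN with $K'\ge1$ layers and width $d'$ cannot approximate $K$ layers of $\G_d$ if $(K'-1)d'<(K-1)d$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{th:upper} and~\ref{th:lower}. For (a), these networks have key width $0$. For (b), the key width is at most the hidden dimension, and the simulation of Theorem~\ref{th:upper} can discard the history in its last layer. For (c), apply Theorem~\ref{th:upper} to the approximating network and then Theorem~\ref{th:lower}.
\end{proof}

\subsection{On graph size and tameness}

Theorem~\ref{th:lower} does not say how large $m$ must be. For exact simulation, a polynomial in the size of the network is enough.

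\begin{theorem}\label{th:size}
Fix $K$ and $d$. Let $\A$ be a tame node-state network of size $W$ and key width less than $D$. There is a graph with $O(W^{3D+2})$ nodes on which, for every choice of labels, $\A$ differs from $K$ layers of $\G_d$ for some features. The implied constant depends only on $K$ and $d$.
\end{theorem}
\begin{proof}
Use the graph and the family $\Phi$ from the previous proof. We have $N=O(W^D)$, $P=O(NW)$ and $q\le2NW$. Put $n=NP+1$ and $m=n(q+1)=O(W^{3D+2})$.

By Lemma~\ref{lem:Z}, each $Z(\omega,\Lambda,0)$ is null. By (T5), the set $Y(\bom,0)\subseteq Q^n$ has dimension at most $NP+n(D-1)=nD-1$, so it is null too. By Lemma~\ref{lem:rigid} with $\delta=0$, the tuples that are not $0$-movable form a null set, which has dimension at most $nD-1$.

Split the $m$ indices into $q+1$ groups of size $n$. Consider the set of $X\in Q^m$ for which some $\tau$ leaves no group $0$-movable. Its dimension is at most $q+(q+1)(nD-1)=mD-1$. Choose $X$ outside it, and let $\tau$ be the transcript on $I(X,X)$. Moving one group gives an $X'$ that satisfies \eqref{eq:same} and $\bar F(X')\ne\bar F(X)$. As before, $\A$ has the same hub states on both assignments, while by \eqref{eq:output} the output of $\G_d$ changes at some hub.
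\end{proof}

Finally, tameness cannot be replaced by continuity. We use Kolmogorov's superposition theorem \cite{kolmogorov}: for $n\ge2$, every continuous function on $[0,1]^n$ has the form $\sum_{l=0}^{2n}\gamma_l\big(\sum_{i=1}^n\psi_{li}(t_i)\big)$, with continuous functions $\gamma_l$ and $\psi_{li}$ of one variable.

\begin{theorem}\label{th:wild}
If arbitrary continuous maps are allowed, a $K$-layer node-state network of key width $1$ computes $K$ layers of $\G_d$ exactly on all graphs.
\end{theorem}
\begin{proof}
Keep histories as in Theorem~\ref{th:upper}, and let $\chi(t)=|t|/(1+|t|)$. For $k\ge1$, equation \eqref{eq:unrolled} expresses $\beta_{uv}^k$ as a function of the $2kd$ numbers $\chi(h_{u,j}^i)$ and $\chi(h_{v,j}^i)$ with $i<k$. This function extends continuously to the closed unit cube, because $f_{kd}$ extends continuously to $[0,\infty]^{kd}$. Apply Kolmogorov's theorem and group each inner sum by endpoint. We get
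\[
\beta_{uv}^k=\sum_{l=0}^{4kd}\gamma_l\big(p_l(s_u^k)+p_l'(s_v^k)\big)
\]
with continuous scalar maps $p_l$ and $p_l'$. Each coordinate of $\sum_u\beta_{uv}^kh_u^k$ is therefore a sum of $4kd+1$ heads with one-dimensional keys. For $k=0$ no key is needed.
\end{proof}

\section{Conclusions}

We have determined how far the expressiveness result for Gated-GIN can be strengthened. A single recurrent scalar on each edge can force a network without edge states to use keys of dimension $(K-1)d$, and no Gated-GIN of that depth and width forces more. The advantage comes from the recurrence, since the example has constant gates and no edge attributes. It persists against any fixed number of layers and heads, identifiers and global pooling.

The bound is a worst-case statement about real-valued features, and the constant $c$ depends on the simulating architecture. It remains open to estimate $c$, to find the best exponent in Theorem~\ref{th:size}, and to cover attention between all pairs of nodes, which our model does not include.

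\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{errica}
F.~Errica, D.~Bacciu and A.~Micheli.
Theoretically expressive and edge-aware graph learning.
In \emph{ESANN}, 2020.

\bibitem{gin}
K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka.
How powerful are graph neural networks?
In \emph{ICLR}, 2019.

\bibitem{ggnn}
Y.~Li, D.~Tarlow, M.~Brockschmidt and R.~Zemel.
Gated graph sequence neural networks.
In \emph{ICLR}, 2016.

\bibitem{rohatgi}
D.~Rohatgi, T.~Marwah, Z.~C.~Lipton, J.~Lu, A.~Moitra and A.~Risteski.
Towards characterizing the value of edge embeddings in graph neural networks.
arXiv:2410.09867, 2024.

\bibitem{loukas}
A.~Loukas.
What graph neural networks cannot learn: depth vs width.
In \emph{ICLR}, 2020.

\bibitem{grohe}
M.~Grohe and E.~Rosenbluth.
Are targeted messages more effective?
In \emph{LICS}, 2024.

\bibitem{amsel}
N.~Amsel, G.~Yehudai and J.~Bruna.
On the benefits of rank in attention layers.
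arXiv:2407.16153, 2024.

\bibitem{bravo}
C.~Bravo, A.~Kozachinskiy and C.~Rojas.
On dimensionality of feature vectors in MPNNs.
arXiv:2402.03966, 2024.

\bibitem{hella}
L.~Hella, M.~J\"arvisalo, A.~Kuusisto, J.~Laurinharju, T.~Lempi\"ainen, K.~Luosto, J.~Suomela and J.~Virtema.
Weak models of distributed computing, with connections to modal logic.
\emph{Distributed Computing}, 28:31--53, 2015.

\bibitem{vh}
A.~G.~Vitushkin and G.~M.~Henkin.
Linear superpositions of functions.
\emph{Russian Mathematical Surveys}, 22(1):77--125, 1967.

\bibitem{vc}
V.~N.~Vapnik and A.~Ya.~Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16:264--280, 1971.

\bibitem{wilkie}
A.~J.~Wilkie.
Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function.
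\emph{Journal of the AMS}, 9:1051--1094, 1996.

\bibitem{speissegger}
P.~Speissegger.
The Pfaffian closure of an o-minimal structure.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 508:189--211, 1999.

\bibitem{vdd}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{vddm}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{gat}
P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o and Y.~Bengio.
Graph attention networks.
In \emph{ICLR}, 2018.

\bibitem{gilmer}
J.~Gilmer, S.~S.~Schoenholz, P.~F.~Riley, O.~Vinyals and G.~E.~Dahl.
Neural message passing for quantum chemistry.
In \emph{ICML}, 2017.

\bibitem{kolmogorov}
A.~N.~Kolmogorov.
On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition.
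\emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\end{thebibliography}
\end{footnotesize}

\end{document}
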